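# A short proof of the quadratic convergence of the Levenberg–Marquardt method with algebraic rules

Claude

*Autonomous unpublished manuscript*

**Abstract** Karas, Santos and Svaiter showed that their Levenberg–Marquardt algorithm converges q-quadratically near a zero of the residual, assuming a Lipschitz continuous Jacobian and a local error bound. We give a short, self-contained proof of this theorem. The quadratic estimate comes from one comparison of two values of the model, together with the triangle inequality. Like the original proof, ours requires the safeguard parameter $\delta$ of the algorithm to be positive. An example shows that the theorem can fail for $\delta=0$.

**Keywords** Nonlinear least squares · Levenberg–Marquardt method · Error bound · Quadratic convergence

**Mathematics Subject Classification** 90C30 · 65K05 · 49M37

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^m$ have a Lipschitz continuous Jacobian $J$, and consider the least-squares problem

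$$\min_{x\in\mathbb R^n}\|F(x)\|^2$$

in the Euclidean norm. The Levenberg–Marquardt (LM) step $s$ at a point $x$ minimizes the model $u\mapsto\|F(x)+J(x)u\|^2+\mu\|u\|^2$. Karas, Santos and Svaiter [8] gave algebraic rules that make $\mu$ comparable to $\|F(x)\|$, and combined them with an Armijo line search. Their main theorem [8, Theorem 5.6] asserts q-quadratic convergence near any zero of $F$, isolated or not, at which a local error bound holds.

Results of this type go back to Yamashita and Fukushima [10], who compared the value of the model at $s$ with its value at the step to a nearest zero. Their argument gives order $2$ for $\mu=\|F(x)\|^2$, but only order $3/2$ when $\mu$ is comparable to $\|F(x)\|$. The proofs of order $2$ known to us for the latter choice all bring in a second tool. Fan and Yuan [5] and Fan and Pan [4] use the singular value decomposition, as does the recent paper [3]. Fischer [6] shows that the gradient $J^TF$ inherits the error bound, and [8] combines this fact with an estimate of the gradient at the new iterate. Behling and Fischer [2] and Marumo, Okuno and Takeda [9], who also allow convex constraints, work with the first-order optimality conditions of the subproblem. A survey is given in [7].

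In this note we show that no second tool is needed. Let $d$ and $d_+$ be the distances from $x$ and $x+s$ to the zero set. The comparison of [10] reads

$$\|F(x)+J(x)s\|^2\le O(d^4)+\mu\,(d^2-\|s\|^2).$$

The order $3/2$ results from discarding $\|s\|^2$. If this term is kept, the triangle inequality $d\le\|s\|+d_+$ bounds the bracket by $2dd_+$. The error bound then gives $d_+^2\le O(d^4)+O(d^2)\,d_+$, that is, $d_+=O(d^2)$. We have not found this observation in the LM literature, although minimality and the triangle inequality are also combined in analyses of prox-linear methods, for instance in [1, Appendix D.2]. We state the estimate in terms of residuals, so that it also settles the acceptance of the full step.

The works closest to ours are [10], for the comparison above, and [9], whose majorization lemma we reprove and use to bound the parameter $\mu$. The final summation of a geometric series is standard. None of our proofs relies on a cited result.

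Section 2 contains two lemmas, and Sect. 3 recalls the algorithm. Section 4 recovers the global convergence result of [8] and is not used afterwards. The main theorem is proved in Sect. 5. Its hypothesis $\delta>0$ is not written in the statement of [8, Theorem 5.6], but the proof given there needs it, since it works in a ball of radius at most $c\delta/(2L^2)$. Section 6 shows that this hypothesis cannot be removed. Section 7 closes with some remarks.

## 2 Technical results

Throughout, $F$ is of class $\mathcal C^1$, and $L>0$ satisfies $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in\mathbb R^n$.

**Lemma 2.1** *For all $x,u\in\mathbb R^n$,*

$$\|F(x+u)-F(x)-J(x)u\|\le \frac L2\|u\|^2 .$$

*Proof* The vector on the left equals $\int_0^1(J(x+tu)-J(x))u\,dt$. □

Given $x$ with $f=\|F(x)\|>0$, and given $\mu>0$, the model and its minimizer are

$$q(u)=\|F(x)+J(x)u\|^2+\mu\|u\|^2,\qquad s=-\big(J(x)^TJ(x)+\mu I\big)^{-1}J(x)^TF(x).\tag{1}$$

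Expanding $q(s)$ shows that the predicted reduction satisfies

$$\mathrm{Pred}:=-\langle s,J(x)^TF(x)\rangle=f^2-q(s)\in[0,f^2].\tag{2}$$

The next result is a version of [9, Lemma 1].

**Lemma 2.2** *If $0<t\le1$ and $tLf\le\mu$, then $\|F(x+ts)\|^2\le f^2-t\,\mathrm{Pred}$.*

*Proof* Put $a=\|F(x)+tJ(x)s\|$ and $b=Lt^2\|s\|^2/2$. By the hypothesis and the convexity of $\|\cdot\|^2$,

$$a^2+2fb\le a^2+t\mu\|s\|^2\le(1-t)f^2+t\,q(s)=f^2-t\,\mathrm{Pred}.$$

Hence $2f(a+b)\le f^2+a^2+2fb\le2f^2$, so $a+b\le f$. Lemma 2.1 now gives

$$\|F(x+ts)\|^2\le(a+b)^2\le a^2+2(a+b)b\le a^2+2fb\le f^2-t\,\mathrm{Pred}.\qquad\square$$

## 3 The algorithm

We restate the method of [8], writing $F_k=F(x_k)$, $J_k=J(x_k)$ and $f_k=\|F_k\|$. The orthogonal projection onto the range of $J_k$ is denoted by $P_k$.

**Algorithm 1** Take $x_0\in\mathbb R^n$, $\beta\in(0,1)$, $\eta\in[0,1)$, $L_0>0$ and $\delta\in[0,L_0]$. For $k=0,1,\dots$:

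1. Stop if $J_k^TF_k=0$.
2. Pick any $\mu_k\in[\mu_k^-,\mu_k^+]$, where
$$\mu_k^-=\frac{L_k}4\Big(2f_k+\sqrt{4f_k^2+\|P_kF_k\|^2}\Big),\qquad \mu_k^+=\frac{2+\sqrt5}4L_kf_k .$$
3. Define $s_k$ and $\mathrm{Pred}_k$ by (1) and (2), with $x=x_k$ and $\mu=\mu_k$.
4. Set $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ such that
$$\|F(x_k+ts_k)\|^2\le f_k^2-\beta t\,\mathrm{Pred}_k.\tag{3}$$
5. Set
$$L_{k+1}=\begin{cases}2L_k&\text{if }t_k<1,\\ \max\{L_k/2,\delta\}&\text{if }t_k=1\text{ and }f_k^2-f_{k+1}^2>\eta\,\mathrm{Pred}_k,\\ L_k&\text{otherwise.}\end{cases}$$

**Proposition 3.1** *Let $D=\frac{2+\sqrt5}4\max\{L_0,2L\}$. At every iteration that does not stop,*

$$t_k\ge\min\{1,\delta/(2L)\}\qquad\text{and}\qquad \delta f_k\le\mu_k\le Df_k .$$

*Proof* Since $\mu_k\ge L_kf_k$, Lemma 2.2 shows that (3) holds whenever $0<t\le\min\{1,L_k/L\}$. Thus the line search ends with $t_k\ge\min\{1,L_k/(2L)\}$, and $L_k$ is doubled only when $L_k<L$. By induction, $\delta\le L_k\le\max\{L_0,2L\}$, and the claims follow. □

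## 4 General convergence analysis

These bounds already contain [8, Proposition 4.3].

**Proposition 4.1** *If $\delta>0$ and Algorithm 1 does not stop, then $J^TF$ vanishes at every accumulation point of $(x_k)$.*

*Proof* The sequence $(f_k^2)$ is nonincreasing and $t_k$ is bounded away from zero, so (3) forces $\mathrm{Pred}_k\to0$. By (1) and (2), $\|J_k^TF_k\|^2\le(\|J_k\|^2+Df_k)\,\mathrm{Pred}_k$. The factor in parentheses is bounded along any convergent subsequence of $(x_k)$. □

## 5 Quadratic convergence under an error bound condition

Let $X^*$ be the zero set of $F$. In this section $x^*\in X^*$ and $c,r>0$ satisfy the local error bound

$$c\,\operatorname{dist}(x,X^*)\le\|F(x)\|\qquad\text{for all }x\in B(x^*,r).\tag{4}$$

We assume $\delta>0$ and put

$$\rho=\min\Big\{\frac r3,\ \frac{4c\delta}{L^2}\Big\},\qquad K=\frac{2L+4D}{c^2}.$$

**Lemma 5.1** *If $\|x-x^*\|<\rho$, $f=\|F(x)\|>0$ and $\delta f\le\mu\le Df$, then the step (1) satisfies*

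$$\|s\|\le\frac{2f}c\qquad\text{and}\qquad\|F(x+s)\|\le Kf^2 .$$

*Proof* Let $\bar x$ be a point of $X^*$ nearest to $x$. Write

$$d=\|\bar x-x\|<\rho,\qquad d_+=\operatorname{dist}(x+s,X^*),\qquad f_+=\|F(x+s)\|.$$

From $q(s)\le q(\bar x-x)$ and Lemma 2.1,

$$\|F(x)+J(x)s\|^2\le\frac{L^2}4d^4+\mu\,\big(d^2-\|s\|^2\big).\tag{5}$$

The left side is nonnegative and $L^2d^2/4\le\delta cd\le\delta f\le\mu$, so $\|s\|^2\le2d^2$. Therefore $\|s\|\le2d\le2f/c$. Moreover $\|x+s-x^*\|<3\rho\le r$, so (4) gives $d_+\le f_+/c$.

By the triangle inequality, $d\le\|s\|+d_+$. Hence

$$d^2-\|s\|^2=2d\,(d-\|s\|)-(d-\|s\|)^2\le2dd_+ .\tag{6}$$

Lemma 2.1 gives $f_+\le\|F(x)+J(x)s\|+Ld^2$. Squaring, and using (5) and (6), we get

$$f_+^2\le2\|F(x)+J(x)s\|^2+2L^2d^4\le\frac52L^2d^4+4\mu dd_+\le A^2+Bf_+,$$

where $A=2Lf^2/c^2$ and $B=4Df^2/c^2$. Either $f_+\le A$, or else $f_+^2\le(A+B)f_+$. In both cases $f_+\le A+B=Kf^2$. □

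**Theorem 5.2** ([8, Theorem 5.6]) *Assume (4) and $\delta>0$. There is $\tilde r>0$, independent of $x_0$ and of the choices made in Step 2, with the following property. If some iterate $x_{k_0}$ lies in $B(x^*,\tilde r)$, then Algorithm 1 either stops at a zero of $F$ or generates a sequence that converges q-quadratically to a zero of $F$.*

*Proof* The set

$$U=\Big\{x\in\mathbb R^n:\ \|x-x^*\|+\frac4c\|F(x)\|<\rho,\quad K\|F(x)\|<\frac{1-\beta}2\Big\}$$

is open and contains $x^*$. Choose $\tilde r>0$ with $B(x^*,\tilde r)\subset U$.

Let $x_k\in U$. If $f_k=0$, the algorithm stops at a zero of $F$. Otherwise, by Lemma 5.1, the step $s$ at $x_k$ for any $\mu\in[\delta f_k,Df_k]$ satisfies

$$\|s\|\le\frac{2f_k}c,\qquad\|F(x_k+s)\|\le Kf_k^2\le\frac{1-\beta}2f_k .\tag{7}$$

In particular $s\ne0$, so $J_k^TF_k\ne0$ and the algorithm does not stop. By Proposition 3.1, (7) applies to $s_k$. With (2), it gives

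$$\|F(x_k+s_k)\|^2\le(1-\beta)f_k^2\le f_k^2-\beta\,\mathrm{Pred}_k .$$

Thus $t_k=1$ and $f_{k+1}\le f_k/2$. Furthermore,

$$\|x_{k+1}-x^*\|+\frac{4f_{k+1}}c\le\|x_k-x^*\|+\frac{2f_k}c+\frac{2f_k}c<\rho,$$

so $x_{k+1}\in U$.

Consequently, unless the algorithm stops at a zero, these estimates hold for all $k\ge k_0$. Then $f_k\to0$ and $\sum_{j\ge k}\|s_j\|\le4f_k/c$, so $(x_k)$ converges to some $\hat x\in X^*$. Let $M$ be a Lipschitz constant of $F$ on the closed ball of radius $\rho$ about $x^*$. Then $f_k\le M\|x_k-\hat x\|$ for $k\ge k_0$, and

$$\|x_{k+1}-\hat x\|\le\frac4cf_{k+1}\le\frac{4K}cf_k^2\le\frac{4KM^2}c\,\|x_k-\hat x\|^2 .\qquad\square$$

## 6 An example without the safeguard

The proof of the theorem is complete. This section only shows that its hypothesis $\delta>0$ is needed.

**Proposition 6.1** *Let $\delta=0$, $\beta\in(0,\frac14]$ and $\eta\in[0,\frac14]$. There is a map $F:\mathbb R^2\to\mathbb R^2$ with Lipschitz continuous Jacobian, with $F(0)=0$ and $\operatorname{dist}(x,X^*)\le\|F(x)\|$ for all $x$, for which some run of Algorithm 1 satisfies $x_k\to0$ and $\|x_{k+1}\|/\|x_k\|\to0.9$.*

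*Proof* We prescribe the iterates, and then construct $F=(G,H)$ to fit them.

*The iterates.* Let $G(y,z)=z+y^2$, $\theta=0.9$, and

$$g_k=\frac{\theta^{2k}}{81},\qquad x_k=(\theta^k,-80g_k),\qquad s_k=x_{k+1}-x_k .$$

Then $x_k\to0$, $\|x_{k+1}\|/\|x_k\|\to\theta$, $G(x_k)=g_k$, and $\|s_k\|^2\le(0.1^2+0.19^2)\theta^{2k}\le4g_k$. Since $G$ is quadratic,

$$G(x_k)+\langle\nabla G(x_k),s_k\rangle=g_{k+1}-(\theta^{k+1}-\theta^k)^2=0.\tag{8}$$

Put $\varepsilon_k=10^{-3}\,2^{-k}$, and let $\mu_k$ be the positive root of

$$\mu_k^2=\varepsilon_k^2\big(g_k^2+4\mu_k\|s_k\|^2\big).\tag{9}$$

As at the end of the proof of Lemma 5.1, $\mu_k\le(\varepsilon_k+16\varepsilon_k^2)g_k\le2\varepsilon_kg_k$.

*The map.* The balls $B(x_k,g_k/4)$ are pairwise disjoint, because $\|x_j-x_k\|\ge\theta^k/10>g_k/2$ for $j>k$. The function $G$ is positive on them, because $\|\nabla G\|\le3$ there. Take a smooth function $\chi$ supported in the open unit ball and equal to $1$ near $0$, and define

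$$H(x)=\sum_{k\ge0}\chi\Big(\frac{4(x-x_k)}{g_k}\Big)\,\ell_k(x),\qquad \ell_k(x)=\sqrt{\mu_k}\,\Big(2\|s_k\|-\frac{\langle s_k,x-x_k\rangle}{\|s_k\|}\Big).$$

On the $k$th ball, $\ell_k=O(\sqrt{\varepsilon_k}\,g_k)$ and $\nabla\ell_k=O(\sqrt{\varepsilon_k})$. The $\mathcal C^2$ norm of the $k$th term is therefore $O(\sqrt{\varepsilon_k}/g_k)=O((\sqrt2\,\theta^2)^{-k})$. These norms are summable, since $\sqrt2\,\theta^2>1$. Hence $F=(G,H)$ has bounded continuous second derivatives. As $H$ vanishes wherever $G$ does, $X^*$ is the parabola $G=0$. Moving vertically to it shows that $\operatorname{dist}(x,X^*)\le|G(x)|\le\|F(x)\|$.

*The run.* We have $H(x_k)=2\sqrt{\mu_k}\|s_k\|$ and $\nabla H(x_k)=-\sqrt{\mu_k}\,s_k/\|s_k\|$. With (8), this gives

$$F_k+J_ks_k=\big(0,\sqrt{\mu_k}\,\|s_k\|\big),\qquad J_k^T(F_k+J_ks_k)=-\mu_ks_k .$$

So $s_k$ is the LM step at $x_k$ for the parameter $\mu_k$. In particular $J_k^TF_k\ne0$, because $s_k\neq0$. By (9), $\mu_k=\varepsilon_kf_k$, which equals $\mu_k^+$ for $L_k=4\varepsilon_k/(2+\sqrt5)$. Finally, $g_k^2\le f_k^2\le(1+32\varepsilon_k)g_k^2$, so $f_{k+1}^2\le1.032\,\theta^4f_k^2<\frac34f_k^2$. By (2),

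$$f_k^2-f_{k+1}^2>\tfrac14\,\mathrm{Pred}_k .$$

Thus Step 4 accepts $t_k=1$ and Step 5 halves $L_k$. By induction, Algorithm 1, started from these $x_0$ and $L_0$ and always choosing $\mu_k^+$, generates $(x_k)$. □

## 7 Final remarks

For a Lipschitz continuous Jacobian, a local error bound and $\delta>0$, the quadratic rate of Algorithm 1 rests on the two inequalities (5) and (6). The argument uses no singular values, no error bound for $J^TF$, and no estimate of the gradient at the new iterate.

The only property of the step used in Lemma 5.1 is $q(s)\le q(\bar x-x)$. That lemma and its proof therefore remain valid for arbitrary norms on $\mathbb R^n$ and $\mathbb R^m$, with $L$ measured in the induced operator norm and $s$ any minimizer of $q$. They also remain valid when $q$ is minimized globally subject to $x+u\in C$, for a closed and possibly nonconvex set $C$ containing $x$ and $x^*$. In that case $X^*$ is replaced by $X^*\cap C$, and (4) is required only on $C\cap B(x^*,r)$.
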